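# Monotone Models of Polylogarithmic Dimension for Uniformly Dissipative Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control of a transient flow network reduces to two extreme injection scenarios when the finite-dimensional model of the network is monotone. We study how many states such a model needs. The dissipation law is assumed only to be Lipschitz and uniformly increasing in the density gradient. For accuracy $\delta$ and horizon $T$, we construct a time-varying monotone control system with $O(\log^3(T/\delta))$ states. When initialized from the recent past of the flow, it reproduces the density at every point of the network. One model serves all flows that obey fixed bounds on density, flux, and the compression ratios and their rates, however fast the injections vary. A time-independent law has a time-invariant model with $O(\log^5(T/\delta))$ states, which can be taken bilinear if the law is affine. Already for the heat equation on one pipe, every Lipschitz model needs $\Omega(\log^2(1/\delta))$ states, and every monotone model initialized monotonically from the present density needs $\Omega(\delta^{-1/2})$. For nonlinear laws our vector field is defined by an infimum, and we bound its dimension but not the cost of evaluating it.

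## I. Introduction

Slow transients of a compressible commodity in a pipeline network are described by nonlinear parabolic partial differential equations (PDEs), coupled at the nodes through mass balance and compressors. An operator must choose compression protocols that keep the density within limits for a continuum of possible withdrawal profiles. For optimization, the PDEs are replaced by ordinary differential equations (ODEs).

Zlotnik, Misra, Vuffray and Chertkov [1] showed that a lumped-element ODE model of such a network satisfies the Kamke conditions [4], [5] when the dissipation law increases with the density gradient. The largest and smallest injections then bound all others, and the robust problem needs only two scenarios. They assumed that the model converges to the PDE. Monotonicity of the PDE itself was proved in [2], [3]. These works leave open how small a model can be if it must be both monotone and accurate.

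Experience suggests that monotonicity is expensive. Monotone difference operators for second-order equations are at most second-order consistent [6], which corresponds to $\delta^{-1/2}$ states per pipe at accuracy $\delta$. Inverse-positive schemes of orders four and five are known for linear problems [7], [8]. Filtered and cut-off schemes reach higher orders, but they are only nearly monotone, or they preserve bounds rather than the ordering of two solutions [9], [10]. Optimal grids converge faster than any power for the boundary response of linear equations [11]. Structure-preserving reduction methods exist for positive and monotone systems [12], [13]. To our knowledge, none of these results gives a polylogarithmic dimension for a nonlinear PDE with arbitrary inputs.

We prove that monotonicity costs very little in dimension. For Lipschitz, uniformly dissipative laws, and for flows with bounded density, flux and compressor action, $O(\log^3(T/\delta))$ states suffice (Theorem 6). At a fixed horizon this is within one logarithmic factor of a lower bound for the heat equation that also holds for non-monotone models (Theorem 8). The injections and the coefficients need only be measurable, so the rate does not come from high-order consistency. It comes from an order property of the PDE, which is proved with Harnack's inequality: if a few averages over the recent past of two flows are ordered, then their present densities are ordered everywhere, up to an exponentially small error. These averages are the states of the model.

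Several ingredients are classical. The order property is a one-sided, finite-memory relative of the determining nodes of Foias and Temam [14], and its proof is a growth argument in the manner of Landis [15]. One of our two memories is the usual Erlang chain of first-order lags. The model is closed with a monotone form of McShane's extension formula [16].

Section II formulates the flows. Section III replaces the junctions by small buffers. Section IV proves the order property. Section V constructs the model and proves the lower bounds. Section VI treats robust optimal control, and Section VII concludes.

## II. Uniformly Dissipative Flows on Networks

We use the network model of [1]. Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite graph without isolated nodes, and identify the edge $e$ with $[0,L_e]$. The two ends of an edge are called *ports*. A port $a$ lies at $x_a\in\{0,L_e\}$ and joins an edge $e$ to a node $j$. We write $a\in e$ and $a\in j$. In a formula about a port, $e$ and $j$ denote its edge and its node.

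The density $\rho_e$ and the mass flux $\phi_e$ satisfy
$$\partial_t\rho_e+\partial_x\phi_e=0,\qquad \phi_e=-f_e(t,x,\rho_e,\partial_x\rho_e).\tag{1}$$
Node $j$ has a density $\rho_j(t)$ and an injection $q_j(t)$. Port $a$ has a compression ratio $\alpha_a(t)$ and carries a flux $\phi_a(t)$ into its edge. The nodal conditions are
$$\rho_e(t,x_a)=\alpha_a(t)\rho_j(t),\qquad \sum_{a\in j}\phi_a(t)=q_j(t).\tag{2}$$
Equation (1) is understood in the weak form
$$\frac{d}{dt}\int\rho_e\psi\,dx=\int\phi_e\psi'\,dx+\sum_{a\in e}\phi_a\psi(x_a),\qquad \psi\in H^1(0,L_e).\tag{3}$$

Fix $M\ge1$. Throughout, $f_e(t,x,u,v)$ is measurable in $(t,x)$, Lipschitz in $(u,v)$, and *uniformly dissipative*, meaning that
$$|f_e(t,x,0,0)|\le M,\qquad |\partial_uf_e|\le M,\qquad M^{-1}\le\partial_vf_e\le M.\tag{4}$$

**Definition 1 (Admissible flow).** Let $T\ge1$. An admissible flow is a solution of (1)–(3) on $[-1,T]$, with continuous densities, measurable port fluxes and Lipschitz compression ratios, such that
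$$|\rho_e|,\ |\partial_x\rho_e|,\ |\phi_a|,\ |\dot\alpha_a|\le M,\qquad M^{-1}\le\alpha_a\le M.$$
Its restriction to $[-1,0]$ is its *past*.

**Remark 1.** Condition (4) is needed only on the operating range. Suppose that it holds for $(u,v)$ in a rectangle, with a bound on $|f_e|$ there in place of the first inequality. Let $\bar u,\bar v$ be the projections onto the sides of the rectangle. Then $f_e(t,x,\bar u,\bar v)+v-\bar v$ satisfies (4) with a larger $M$. Thus (4) is the uniform version of the hypothesis $\partial_vf_e>0$ of [1]. The quadratic friction law $f\propto\operatorname{sign}(v)\sqrt{u|v|}$ is covered when density and flux stay away from zero. It is not covered at flow reversal, where it is not differentiable.

**Remark 2.** A prescribed Lipschitz initial profile $\rho^0$ that is compatible with $\alpha(0)$ can always be given a past. For $t<0$, put $q=0$, $\alpha=\alpha(0)$ and $f_e=v-\partial_x\rho_e^0(x)$. The resulting model is time-varying and depends on $\rho^0$.

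Below, $C$ and $c$ are positive constants that depend only on $M$ and the network. We write $z_\pm=\max(\pm z,0)$, and inequalities between vectors are componentwise.

## III. Buffered Dynamics on the Network

We first approximate the flow by one in which each pipe is closed and is driven by Lipschitz signals. Let $\varepsilon>0$ be sufficiently small, with $T\sqrt\varepsilon\le1$, and put
$$h=\varepsilon^{16},\qquad k_a(x)=\frac{L_e+h}{\varepsilon L_e}\,\frac{h}{(|x-x_a|+h)^2}.$$
Then $\varepsilon k_a$ is a probability density on the edge, concentrated near the port, and
$$k_a(x)(|x-x_a|+h)^2\le2\varepsilon^{15},\qquad k_a\le2\varepsilon^{-17},\qquad \|k_a\|_{L^2}\le C\varepsilon^{-9}.\tag{5}$$

Each node becomes a tank of volume $\varepsilon^2$ that exchanges mass with its pipes at the rates $k_a$. With a constant source $s$, the *buffered dynamics* are
$$\partial_tw_e=\partial_xf_e(t,x,w_e,\partial_xw_e)+\sum_{a\in e}k_a(d_a-w_e)+s,\qquad f_e=0\text{ at }x=0,L_e,\tag{6}$$
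$$\varepsilon^2\dot w_j=q_j-\sum_{a\in j}\int k_a(d_a-w_e)\,dx,\qquad d_a=\alpha_aw_j.\tag{7}$$
By (4), the spatial operator is Lipschitz from $\prod_eH^1\times\mathbb R^{\mathcal V}$ to its dual. It becomes strongly monotone when a multiple of the identity is added. Hence (6)–(7) has a unique finite-energy solution for square-integrable initial data [17].

We repeatedly use the following consequence of (4). For two functions with difference $p=w-\tilde w$,
$$f_e(t,x,w,\partial_xw)-f_e(t,x,\tilde w,\partial_x\tilde w)=D\,\partial_xp+bp,\qquad M^{-1}\le D\le M,\quad |b|\le M,\tag{8}$$
where $D$ and $b$ are measurable difference quotients.

Let $\|w\|_1=\sum_e\int|w_e|\,dx+\varepsilon^2\sum_j|w_j|$. Two buffered solutions with the same $\alpha$ and $q$ satisfy
$$\frac d{dt}\|(w-\tilde w)_+\|_1\le(s-\tilde s)_+\sum_eL_e.\tag{9}$$
To see this, test the equations for $p$ with approximations of $\mathbf 1_{p>0}$. By (8), the flux terms are nonpositive in the limit. A port contributes $\int k_a(\alpha_ap_j-p_e)(\mathbf 1_{p_e>0}-\mathbf 1_{p_j>0})\,dx\le0$.

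Given an admissible flow, let $w^-,w^0,w^+$ be the buffered solutions with its $\alpha$ and $q$, with initial value $\rho(-1)$, and with $s=-\varepsilon,0,\varepsilon$. By (9), $w^-\le w^0\le w^+$.

**Proposition 1 (Accuracy of buffering).** Each $w\in\{w^-,w^0,w^+\}$ satisfies
$$\|w(t)-\rho(t)\|_1\le CT\sqrt\varepsilon\qquad(-1\le t\le T).\tag{10}$$
For a constant $C_1$ depending only on $M$ and the network, it also satisfies
$$|\dot d_a|\le C_1\varepsilon^{-27/2},\qquad |w_e|\le B:=\varepsilon^{-11}\qquad(-\tfrac12\le t\le T).\tag{11}$$

*Proof.* By (9), errors made on successive time intervals add, and the source contributes at most $CT\varepsilon$. For (10) it therefore suffices to take $s=0$, start from $w(t_0)=\rho(t_0)$, and prove the bound $C\sqrt\varepsilon$ for $t_0\le t\le t_0+1$.

Testing (3) with a bump of unit mass and width $\sigma$ gives
$$|\rho_e(t,x)-\rho_e(t',x)|\le C(\sigma+|t-t'|/\sigma).$$
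So $\rho_e$ and $\rho_j$ are Hölder continuous in time with exponent $1/2$. Let $\hat\rho_j(t)$ be the mean of $\rho_j$ over $[t-\varepsilon^2,t]$, where $\rho_j$ is held constant before time $-1$. Then $|\hat\rho_j-\rho_j|\le C\varepsilon$ and $\varepsilon^2|d\hat\rho_j/dt|\le C\varepsilon$.

Let $\omega_e(t,\cdot)$ be the affine function that equals $\alpha_a(t)$ at each port of $e$. Define
$$z_e=\frac{w_e-\rho_e}{\omega_e},\qquad z_j=w_j-\hat\rho_j,\qquad E=\frac12\sum_e\int\omega_ez_e^2\,dx+\frac{\varepsilon^2}2\sum_jz_j^2.$$
Write $\|\cdot\|$ for the $L^2$ norm over the edges. Subtract (3) from (6) and test with $z_e$. Multiply (7) by $z_j$, and use (2) and (8). This gives
$$\dot E\le-c\|\partial_xz\|^2+C\|z\|^2+C\varepsilon\sum_j|z_j|+\sum_a\Big[\phi_a\big(z_j-z_e(x_a)\big)-\int k_a(d_a-w_e)(z_j-z_e)\,dx\Big].$$

Put $I_a=\int k_a(z_j-z_e)^2dx$. By (2),
$$d_a-w_e=\alpha_a(z_j-z_e)+P_a,\qquad |P_a|\le C\varepsilon+C|x-x_a|(1+|z_e|).$$
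By (5), $\int k_aP_a^2\,dx\le C\varepsilon(1+\|z\|^2)$. The integral in the bracket is therefore at least $I_a/(2M)-C\varepsilon(1+\|z\|^2)$.

Next, average the inequality $|z_j-z_e(x_a)|\le|z_j-z_e(x)|+|x-x_a|^{1/2}\|\partial_xz\|$ against $\varepsilon k_a$. The result is
$$|z_j-z_e(x_a)|\le\sqrt{\varepsilon I_a}+C\sqrt h\,\|\partial_xz\|.$$
We also have $|z_e(x_a)|\le C(\|z\|+\|\partial_xz\|)$. Young's inequality now yields $\dot E\le CE+C\varepsilon$. Since $E(t_0)\le C\varepsilon^4$, we obtain $E\le C\varepsilon$ on the unit interval, and (10) follows.

By (10), $\|w\|_1\le C$, so $|d_a|\le C\varepsilon^{-2}$. Test (6) with $w_e$. Use $(d_a-w_e)w_e\le d_a^2/4$, together with $\|w_e\|^2\le\sigma\|\partial_xw_e\|^2+C_\sigma\|w_e\|_{L^1}^2$ for a small fixed $\sigma$. We find
$$\frac d{dt}\|w_e\|^2\le-\|w_e\|^2+C\varepsilon^{-5},$$
so $\|w_e\|\le C\varepsilon^{-5/2}$. The bound on $\dot d_a$ follows from (5) and (7).

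Finally, use (8) with $\tilde w=0$ to write (6) as a linear equation, and reflect it evenly at the closed ends. The classical local bound, recalled in Theorem 2(i) below, applies on cylinders of radius $h$. It gives $|w_e|\le C(h^{-1/2}\varepsilon^{-5/2}+1)\le\varepsilon^{-11}$. $\square$

From now on we replace $w_e(t,x)$ by $w_e(-\frac12,x)$ for $t<-\frac12$, so that $|w_e|\le B$ on $(-\infty,T]$.

## IV. Ordering from Finitely Many Samples

Let $Q=(-4,0]\times(-2,2)$ and $Q^-=[-3,-1]\times[-1,1]$. Consider operators
$$\mathcal Lu=\partial_tu-\partial_x(D\,\partial_xu+bu)+ku,\qquad M^{-1}\le D\le M,\quad |b|,|k|\le1,$$
with measurable coefficients. We rely on the following known facts about weak solutions.

**Theorem 2 (Classical parabolic estimates [18]–[20]).** There is $C_0=C_0(M)\ge1$ with the following properties.

(i) If $\mathcal Lu=\partial_xF+G$ in $Q$ with $F,G$ bounded, then $u$ is continuous and
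$$|u(0,0)|\le C_0(\|u\|_{L^2(Q)}+\|F\|_\infty+\|G\|_\infty).$$
If $u$ also vanishes on the parabolic boundary, then $\sup_Q|u|\le C_0(\|F\|_\infty+\|G\|_\infty)$.

(ii) If $\mathcal Lu\ge0$ in $Q$ and $u\ge0$ on the parabolic boundary, then $u\ge0$.

(iii) If $u\ge0$ is a local weak solution of $\mathcal Lu=0$ in $Q$, then $\sup_{Q^-}u\le C_0u(0,0)$.

These facts imply that one nearly nonnegative value in the past shrinks the negative part of a solution by a fixed factor.

**Lemma 3 (Growth).** There is $\eta=\eta(M)\in(0,1)$ with the following property. Let $p$ be a bounded finite-energy solution of $\mathcal Lp=G$ in $Q$, where $|b|,|k|\le\eta$ and $S\le G\le4S$ for a constant $S>0$. If $p\ge-\eta S$ at some point of $Q^-$, then
$$p(0,0)\ge-(1-\eta)\sup_Qp_-+\eta S.$$

*Proof.* Put $m=\sup_Qp_-$. Write $p+m=u+v_1+v_2$, where $v_1$ and $v_2$ vanish on the parabolic boundary and
$$\mathcal Lv_1=G,\qquad \mathcal Lv_2=-\partial_x(bm)+km.$$
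By (i) and (ii),
$$\mathcal Lu=0,\qquad u\ge0,\qquad 0\le v_1\le4C_0S,\qquad |v_2|\le2C_0\eta m.$$

We claim that $v_1(0,0)\ge2S/C_0$. Let $U_\tau$ solve $\mathcal LU_\tau=0$ for $t>\tau$, with value $1$ at time $\tau$ and zero lateral data. Duhamel's formula gives $v_1(0,0)\ge S\int_{-3}^{-1}U_\tau(0,0)\,d\tau$. Extend $U_\tau$ by $1$ to earlier times, and set $b=k=0$ there. The extension is a nonnegative local solution in $Q$ that equals $1$ at $(-3,0)$. By (iii), $U_\tau(0,0)\ge1/C_0$, which proves the claim.

Take $\eta\le1/(4C_0)$. At the given point of $Q^-$ we then have $u\ge m/2-5C_0S$. Let $\gamma=1/(5C_0^2)$. Since $u\ge0$ and $\gamma\le1/C_0$, part (iii) gives $u(0,0)\ge\gamma m/2-S/C_0$. Adding the three terms,
$$p(0,0)+m\ge(\gamma/2-2C_0\eta)m+S/C_0.$$
The right side is at least $\eta(m+S)$ when $\eta$ is small. $\square$

The past values that Lemma 3 needs will be supplied by linear filters.

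**Definition 2 (Memory).** A memory is a linear system $\dot Y=A(t)Y+\beta(t)u$ with scalar input $u$, where $\beta\ge0$ and $A$ is Metzler, that is, nonnegative off the diagonal. We require that its response to a bounded input be $Y_n(t)=\int u\,d\mu_{n,t}$, with probability measures $\mu_{n,t}$ on $(-\infty,t]$. The memory has *resolution* $\Delta$ and *depth* $r$ if, for every $t$ and every interval $I\subset[t-8r\Delta,t]$ of length $\Delta$, some $n$ satisfies
$$\mu_{n,t}(I)\ge1-2e^{-r/512}.$$

**Lemma 4 (Existence of memories).** For every $\Delta>0$ and every integer $r\ge2$, there is such a memory with $16r+1$ states and periodic coefficients. There is also one with $8r^3$ states and constant coefficients.

*Proof.* For the first, divide time into slots of length $\Delta/2$ and assign the slots cyclically to the states. Let $\Delta\dot Y_n=2r(u-Y_n)$ during the slots of state $n$, and let $\dot Y_n=0$ otherwise. The interval $I$ contains a whole slot. The state assigned to that slot is not used again before time $t$, so it gives the slot the weight $1-e^{-r}$.

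For the second, put $\tau=\Delta/r^2$ and $Y_0=u$, and let $\tau\dot Y_n=Y_{n-1}-Y_n$ for $1\le n\le8r^3$. Then $\mu_{n,t}$ is the law of $t-\tau X_n$, where $X_n$ is a sum of $n$ independent exponential variables of mean one. Choose $n$ so that $t-n\tau$ is nearest to the midpoint of $I$. For $|\theta|\le1/2$ we have $\mathbb Ee^{\theta(X_n-n)}\le e^{n\theta^2}$. Taking $\theta=\pm1/(64r)$ gives $\mathbb P(|X_n-n|\ge r^2/4)\le2e^{-r/512}$. $\square$

Put $\zeta=\varepsilon^{35}$, and let $r$ be the least integer such that
$$4Be^{-r/512}\le\zeta,\qquad 2B(1-\eta)^{r-1}\le\zeta.\tag{12}$$
Then $r$ is of order $\log(1/\varepsilon)$.

On the edge $e$, let $\ell(x)=h+\min(x,L_e-x)$. Choose a finite grid $\Xi_e$ such that every $x$ lies within $\ell(x)/(10r)$ of a grid point. Equal spacing in the coordinate $\int dx/\ell$ achieves this with
$$|\Xi_e|\le Cr\log(1/h)\le Cr^2.\tag{13}$$
At each $\xi\in\Xi_e$, place a memory of depth $r$ and resolution $\Delta_\xi=(\ell(\xi)/(8r))^2$.

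**Definition 3 (History).** An *upper history* on $e$ at time $t$ consists of a continuous function $w$ on $(-\infty,t]\times[0,L_e]$ with $|w|\le B$, together with two signals $d_a$, $a\in e$. On $[t-\frac12,t]$, the signals satisfy $|\dot d_a|\le C_1\varepsilon^{-27/2}$, and $w$ is a finite-energy solution of (6) with $s=\varepsilon$. A *lower history* is defined in the same way with $s=-\varepsilon$. The *sample vector* $Z[w](t)$ lists the two values $d_a(t)$ and the responses at time $t$ of the memories to the inputs $w(\cdot,\xi)$, $\xi\in\Xi_e$.

By Proposition 1, the buffered solutions $w^\pm$ give histories at every $t\in[0,T]$. In the next statement, the two histories may come from unrelated injections and controls.

**Proposition 5 (Ordered samples give ordered densities).** Let $w^+$ be an upper history and $w^-$ a lower history on the same edge at time $t$. If $Z[w^-](t)\le Z[w^+](t)+\zeta$, then $w^-(t,x)\le w^+(t,x)$ for every $x$.

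*Proof.* Put $p=w^+-w^-$ and $\theta_a=d_a^+-d_a^-$. By (8),
$$\partial_tp-\partial_x(D\,\partial_xp+bp)+kp=G,\qquad k=\sum_{a\in e}k_a,\qquad G=2\varepsilon+\sum_{a\in e}k_a\theta_a,$$
with zero flux at both ends. Reflect $p$, $D$, $k_a$, $\ell$ and the grid evenly across the ends, and reflect $b$ oddly. The equation then holds on the whole line.

Fix $x\in[0,L_e]$. Put $R=\ell(x)/(8r)$, and define nested rectangles
$$\Omega_i=[t-4iR^2,t]\times[x-2iR,x+2iR],\qquad 0\le i\le r.$$
For $(t',x')\in\Omega_r$ we have $|x'-x|\le\ell(x)/4$ and $t-t'\le\ell(x)^2/(16r)\le1/2$. Therefore
$$\frac34\le\frac{\ell(x')}{\ell(x)}\le\frac54,\qquad \frac12\le\frac{k_a(x')}{k_a(x)}\le2.\tag{14}$$

*The source.* By (5), the bound on $\dot d_a$, and $\theta_a(t)\ge-\zeta$,
$$k_a(x')\,|\theta_a(t')-\theta_a(t)_+|\le C\varepsilon^{3/2}+2\varepsilon^{-17}\zeta\le\varepsilon/2.$$
Hence $S_0\le G\le4S_0$ on $\Omega_r$, where $S_0=\varepsilon+\frac12\sum_ak_a(x)\theta_a(t)_+$.

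Rescale space by $R$ and time by $R^2$. The lower-order coefficients become $R|b|\le C/r$ and $R^2k\le C\varepsilon^{15}$, and both are at most $\eta$ for small $\varepsilon$. The source level becomes
$$S=R^2S_0\ge\frac{\varepsilon h^2}{64r^2}\ge\varepsilon^{34},\qquad\text{so}\qquad \eta S\ge4\zeta.\tag{15}$$

*The samples.* Let $(t',x')\in\Omega_i$ with $i<r$. By (14), there is a grid point $\xi$ within distance $R$ of $x'$, and $R^2/2\le\Delta_\xi\le2R^2$. Thus $I=[t'-3R^2,t'-R^2]$ has length at least $\Delta_\xi$ and lies in $[t-8r\Delta_\xi,t]$.

Some state of the memory at $\xi$ puts all but $2e^{-r/512}$ of its weight on $I$. The corresponding average of $p(\cdot,\xi)$ is at least $-\zeta$, and $|p|\le2B$. By (12) and (15),
$$\max_Ip(\cdot,\xi)\ge-2(\zeta+4Be^{-r/512})\ge-4\zeta\ge-\eta S.$$

*The iteration.* We have shown that Lemma 3 applies at every point of $\Omega_i$, on a cylinder contained in $\Omega_{i+1}$. The numbers $m_i=\max_{\Omega_i}p_-$ therefore satisfy
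$$m_i\le\big((1-\eta)m_{i+1}-\eta S\big)_+,\qquad 0\le i<r.$$
Since $m_r\le2B$, condition (12) gives $m_1\le\zeta$. Then (15) gives $m_0=0$, which means that $p(t,x)\ge0$. $\square$

## V. Dimension of Monotone Models

### A. Construction of the Model

**Definition 4 (Model).** A model with $N$ states is a control system with density outputs,
$$\dot y=g(t,y,\alpha,q),\qquad \tilde\rho_e(t,x)=H_e(t,x,y,\alpha),\qquad \tilde\rho_j(t)=H_j(t,y,\alpha),\tag{16}$$
together with a rule that assigns $y(0)\in\mathbb R^N$ to the past of a flow. Here $g$ is measurable in $t$, continuous in $\alpha$, bounded on bounded sets, and uniformly Lipschitz in $(y,q)$. The model has *accuracy* $\delta$ if $|\tilde\rho-\rho|\le\delta$ at all points and nodes, at all $t\in[0,T]$, and for all admissible flows.

**Definition 5 (Monotone model).** A model is monotone if each $g_i$ is nondecreasing in $q$ and in every $y_l$ with $l\ne i$, and if the outputs are nondecreasing in $y$.

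These are the Kamke conditions, imposed on all of $\mathbb R^N$. They imply that a subsolution of (16) that starts below a supersolution stays below it [4], [5]. In particular, (16) is then a monotone parameterized control system in the sense of [1].

**Theorem 6 (Monotone models of polylogarithmic dimension).** Assume (4). For all $T\ge1$ and $0<\delta\le1/2$, there is a monotone model of accuracy $\delta$ with
$$N\le C\log^3(T/\delta).$$
If the laws $f_e$ do not depend on $t$, there is also a time-invariant monotone model of accuracy $\delta$ with $N\le C\log^5(T/\delta)$. The constant depends only on $M$ and the network.

*Proof.* We may assume that an admissible flow exists. Put $\Lambda=2B/\zeta$, and let $\pi$ be a probability measure on an edge. Any lower and upper histories at time $t$ satisfy
$$\int w^-(t)\,d\pi\le\int w^+(t)\,d\pi+\Lambda\big\|\big(Z[w^-](t)-Z[w^+](t)\big)_+\big\|_\infty.\tag{17}$$
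If the norm is at most $\zeta$, this is Proposition 5. Otherwise it follows from $|w^\pm|\le B$.

Define
$$\Psi_\pi(t,Z)=\inf_{w^+}\Big\{\int w^+(t)\,d\pi+\Lambda\big\|\big(Z-Z[w^+](t)\big)_+\big\|_\infty\Big\},\tag{18}$$
where $w^+$ ranges over the upper buffered solutions of all admissible flows. This function is finite, and it is nondecreasing and $\Lambda$-Lipschitz in $Z$. It is upper semicontinuous, hence measurable, in $t$. By (17) and (18), every admissible flow satisfies
$$\Psi_\pi\big(t,Z[w^-](t)\big)\ge\int w^-(t)\,d\pi,\qquad \Psi_\pi\big(t,Z[w^+](t)\big)\le\int w^+(t)\,d\pi.\tag{19}$$

We use three kinds of measure. Write $\Psi_\xi$ when $\pi$ is the point mass at $\xi\in\Xi_e$, and $\Psi_a$ when $\pi=\varepsilon k_a\,dx$. Partition each edge into intervals $J$ of length between $\varepsilon^{1/4}$ and $2\varepsilon^{1/4}$, and write $\Psi_J$ when $\pi$ is uniform on $J$.

The state $y$ consists of one scalar $y_j$ for each node and one memory vector $y_\xi$ for each grid point. Let $Z_e=\big((\alpha_ay_j)_{a\in e},(y_\xi)_{\xi\in\Xi_e}\big)$. The model is
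$$
\begin{aligned}
\dot y_\xi&=A_\xi(t)y_\xi+\beta_\xi(t)\Psi_\xi(t,Z_e),\\
\varepsilon^2\dot y_j&=q_j+\frac1\varepsilon\sum_{a\in j}\big(\Psi_a(t,Z_e)-\alpha_ay_j\big),\\
\tilde\rho_e(t,x)&=\Psi_J(t,Z_e)\qquad(x\in J).
\end{aligned}\tag{20}
$$
We set $\tilde\rho_j=\tilde\rho_e(t,x_a)/\alpha_a$ for one fixed port $a\in j$. The model is monotone because $A_\xi$ is Metzler, $\beta_\xi\ge0$, $\alpha_a>0$, and each $\Psi_\pi$ is nondecreasing.

Fix an admissible flow. For each of its buffered solutions $w$, let $Y[w]$ be the vector of tank densities and memory responses. Initialize the model by $y(0)=Y[w^0](0)$. This vector depends only on the past, and it lies between $Y[w^-](0)$ and $Y[w^+](0)$.

The vector $Y[w]$ solves the differential equations in (20) exactly when each $\Psi_\pi$ is replaced by $\int w(t)\,d\pi$. By (19), $Y[w^-]$ is therefore a subsolution of (20) and $Y[w^+]$ is a supersolution. Hence
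$$Y[w^-]\le y\le Y[w^+]\qquad\text{on }[0,T].$$
Applying (19) again gives, for $x\in J$,
$$\frac1{|J|}\int_Jw^-(t)\,dx\le\tilde\rho_e(t,x)\le\frac1{|J|}\int_Jw^+(t)\,dx.$$
By (10) and $|\partial_x\rho_e|\le M$, both means are within $CT\varepsilon^{1/4}$ of $\rho_e(t,x)$. The nodal error is at most $M$ times as large. The choice $\varepsilon=c(\delta/T)^4$ thus gives accuracy $\delta$, with $r\le C\log(T/\delta)$. By (13), the periodic memories of Lemma 4 give $N\le Cr^3$.

Suppose now that $f_e$ does not depend on $t$. Use the memories with constant coefficients, so that $N\le Cr^5$, and take the infimum in (18) over all upper histories at time $t$. Inequality (17) still yields (19). The sets of histories at different times are translates of one another, so $\Psi_\pi$ does not depend on $t$. $\square$

The proof uses only (19) and the fact that $\Psi_\pi$ is Lipschitz and nondecreasing. Any function with these properties can replace the infimum. For affine laws this leads to a system given by finitely many matrices.

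**Corollary 7 (Affine laws).** Suppose that each $f_e$ satisfies (4), is independent of $t$, and is affine in $(u,v)$. Then the time-invariant model of Theorem 6 can be taken in the form
$$\dot y=\Big(\mathsf A_0+\sum_a\alpha_a\mathsf A_a\Big)y+\mathsf Bq+\mathsf b.$$
The matrix in parentheses is Metzler, $\mathsf B\ge0$, and the outputs are affine and nondecreasing in $y$.

*Proof.* The sets of upper and lower histories are now convex. Hence $\Psi_\pi$ is convex, and
$$\Phi_\pi(Z)=\sup_{w^-}\Big\{\int w^-\,d\pi-\Lambda\|(Z[w^-]-Z)_+\|_\infty\Big\}$$
is concave, where the supremum is over all lower histories. By (17) and the triangle inequality, $\Phi_\pi\le\Psi_\pi$. The separation theorem gives an affine function between the two. Its slopes are nonnegative, because it lies below the nondecreasing function $\Psi_\pi$ on the whole space. It satisfies (19), so it can be used in (20). $\square$

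### B. Lower Bounds

The next theorem shows that a monotone model of this size cannot be initialized monotonically from the present density. It also shows that the exponent $3$ cannot be lowered below $2$. Part (i) uses the standard example of Dushnik and Miller [21]. Part (ii) combines the Borsuk–Ulam argument for nonlinear widths [22] with geometrically spaced rates, as in Newman [23].

**Theorem 8 (Lower bounds).** Consider one pipe of length $1$, with $f=v$, $\alpha\equiv1$, $M=12$ and $T=2$. Let $\delta$ be sufficiently small.

(i) A monotone model of accuracy $\delta$ whose initial state is a nondecreasing function of the profile $\rho(0,\cdot)$ has $N\ge(6\delta)^{-1/2}$.

(ii) Every model of accuracy $\delta$, monotone or not, has $N\ge c\log^2(1/\delta)$.

Part (i) covers initialization by point values or cell averages on any mesh.

*Proof.* (i) Choose at least $(6\delta)^{-1/2}$ points $x_i\in[0,1]$ with spacing $\sqrt{6\delta}$. The functions
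$$U_i=7+3\delta-(x-x_i)^2-2t,\qquad W_i=7+(x-x_i)^2+2t$$
are admissible flows. Let $u^i$ and $w^i$ be their initial model states. For $i\ne l$ we have $U_i(0,\cdot)\le W_l(0,\cdot)$, so $u^i\le w^l$.

On the other hand, $U_i(0,x_i)-W_i(0,x_i)=3\delta$. Since the output is accurate and nondecreasing, some coordinate $n(i)$ satisfies $u^i_{n(i)}>w^i_{n(i)}$. If $n(i)=n(l)=n$ with $i\ne l$, then
$$u^i_n>w^i_n\ge u^l_n>w^l_n\ge u^i_n,$$
which is impossible. The coordinates $n(i)$ are therefore distinct.

(ii) By adding idle states we may assume that $N$ exceeds any fixed constant. Put
$$n=\lceil\sqrt N\rceil,\qquad \nu_0=n,\qquad \nu_{i+1}=\lceil(1+1/n)\nu_i\rceil,\qquad \lambda_i=\pi^2\nu_i^2.$$
Then $\lambda_{i+1}/\lambda_i\ge e^{1/n}$ and $\lambda_N\le e^{Cn}$. For a unit vector $z\in\mathbb R^{N+1}$, let $\sigma_z(t)=\sum_{i=0}^Nz_ie^{-\lambda_it}$.

Start from rest at density $7$, with the end $x=1$ closed. At $x=0$, inject $q(t)=\sigma_z(1-t)/\sqrt{N+1}$ during $[0,1]$, and nothing afterwards. Since $|q|\le1$, the maximum principle for the flux shows that the flow is admissible. Its inlet density is
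$$\rho(t,0)=7+\int_0^tK(t-t')q(t')\,dt',\qquad K(t)=1+2\sum_{\nu\ge1}e^{-\pi^2\nu^2t}.$$

The state $y(1)\in\mathbb R^N$ depends continuously on $z$. By the Borsuk–Ulam theorem, some pair $\pm z$ gives the same state, and hence the same output on $[1,2]$. For this $z$,
$$\Big|\int_0^1K(t+t')\sigma_z(t')\,dt'\Big|\le\delta\sqrt{N+1}\qquad(0\le t\le1).$$
Multiply by $\sigma_z(t)$ and integrate. Each term of $K$ contributes a square. Keeping only the terms $\nu=\nu_i$ gives
$$|\mathsf Gz|^2\le(N+1)\delta,\qquad \mathsf G_{il}=\frac{1-e^{-\lambda_i-\lambda_l}}{\lambda_i+\lambda_l}.\tag{21}$$

The Cauchy matrix $\mathsf C_{il}=1/(\lambda_i+\lambda_l)$ is positive definite. Cauchy's determinant formula gives
$$(\mathsf C^{-1})_{ii}=2\lambda_i\prod_{l\ne i}\Big(\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}\Big)^2\le2\lambda_N\prod_{m\ge1}\coth^4\frac m{2n}\le e^{Cn},$$
where the last step uses $\int_0^\infty\log\coth t\,dt<\infty$. Taking the trace shows that the least eigenvalue of $\mathsf C$ is at least $e^{-Cn}$. The entries of $\mathsf G-\mathsf C$ are at most $e^{-2\pi^2n^2}$ in absolute value. For large $n$, (21) therefore gives $\delta\ge e^{-C\sqrt N}$. $\square$

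## VI. Application to Robust Optimal Control

Fix the past of the flow, a set $\mathcal A$ of compression protocols that continue it within the bounds of Definition 1, and a cost $\mathcal J(\alpha)$. Suppose that the injections are known only to lie between bounded measurable envelopes, $\underline q\le q\le\overline q$.

Call $\alpha$ *robustly feasible with margin* $\mu$ if every admissible flow with this past, this protocol and such an injection satisfies
$$\rho_{\min}+\mu\le\rho\le\rho_{\max}-\mu$$
throughout the network on $[0,T]$. Let $\mathcal J^*(\mu)$ be the infimum of the cost over these protocols. The goal is to compute $\mathcal J^*(0)$, which involves infinitely many copies of the PDE.

Using the model of Theorem 6 in the two-scenario formulation of [1] gives
$$
\begin{aligned}
\inf_{\alpha\in\mathcal A}\quad&\mathcal J(\alpha)\\
\text{s.t.}\quad&\dot{\underline y}=g(t,\underline y,\alpha,\underline q),\qquad H(\underline y)\ge\rho_{\min}+\delta,\\
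&\dot{\overline y}=g(t,\overline y,\alpha,\overline q),\qquad H(\overline y)\le\rho_{\max}-\delta.
\end{aligned}\tag{22}
$$
Here $H$ collects all outputs, and both trajectories start from the state assigned to the past. The problem has $O(\log^3(T/\delta))$ states.

**Corollary 9 (Certified two-scenario reduction).** Every protocol that is feasible for (22) is robustly feasible with margin $0$. Suppose also that $\underline q$ and $\overline q$ generate admissible flows for every $\alpha\in\mathcal A$. Then the value of (22) lies between $\mathcal J^*(0)$ and $\mathcal J^*(2\delta)$.

*Proof.* Take an admissible flow with $\underline q\le q\le\overline q$, and let $y$ be its model trajectory. Monotonicity gives $\underline y\le y\le\overline y$. Accuracy then gives $H(\underline y)-\delta\le\rho\le H(\overline y)+\delta$, which proves the first statement.

If $\alpha$ is robustly feasible with margin $2\delta$, accuracy for the two extreme flows shows that $\alpha$ is feasible for (22). $\square$

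## VII. Conclusions

Uniformly dissipative network flows with bounded density, flux and compressor action have exactly monotone ODE models with $O(\log^3(T/\delta))$ states. The law need only be Lipschitz, and the injections may vary arbitrarily fast. At a fixed horizon, the bound is optimal in the worst case up to one logarithmic factor, even among non-monotone models. The gain over lumped elements comes from storing averages of the recent past in place of the present density.

These results concern dimension. The model (20) is stiff, it balances mass only to the accuracy of the approximation, and for nonlinear laws we have not bounded the cost of evaluating (18). Finding inexpensive functions that satisfy (19) is the next step toward computation. The gap between the exponents $2$ and $3$ remains open, as does quadratic friction with flow reversal.
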